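# A safe active set SQP algorithm that converges superlinearly under a second-order Mangasarian–Fromovitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods for inequality constrained optimisation that are *safe*, in the sense that they evaluate the problem functions only at feasible points. We give a safe active set sequential quadratic programming algorithm that uses one evaluation of values, gradients and Hessians per iteration, together with a known modulus of continuity for the Hessians. Suppose that its iterates are bounded and accumulate at a point satisfying the Fritz John second-order sufficient condition and a second-order Mangasarian–Fromovitz condition. Then they converge to that point Q-superlinearly. *The usual Mangasarian–Fromovitz condition may fail, and Karush–Kuhn–Tucker multipliers need not exist.* For Lipschitz Hessians the order is at least 3/2. We also prove lower bounds for all deterministic safe methods, on any problem whose Hessians meet the given modulus with a factor of two to spare. The order 3/2 cannot be exceeded where the usual condition fails, and superlinear convergence is impossible where the second-order one fails. The algorithm is not monotone in the objective, and an example shows that this is unavoidable.

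## 1. Introduction

We are concerned with the problem

$$
\text{(P)}\qquad \min f_0(x)\quad\text{subject to}\quad f_j(x)\le 0,\quad j\in I=\{1,\dots,m\}, \tag{1.1}
$$

in which $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ are twice continuously differentiable.

Methods that keep their iterates feasible go back to Zoutendijk [24] and to Pironneau and Polak [19]. Superlinearly convergent feasible versions of sequential quadratic programming (SQP) were developed by Panier and Tits [18] and by Lawrence and Tits [13]. Hu, Xiao and Chen [10] gave an active set algorithm of this kind that does not need strict complementarity. Their superlinear convergence theorem assumes linear independence of the active gradients (LICQ), the strong second-order sufficient condition, and a Dennis–Moré condition on the Hessian approximations.

Other feasible methods use quadratic or higher-order models of the constraints [12, 16] and work under the Mangasarian–Fromovitz constraint qualification (MFCQ). The recent method of [20] again assumes LICQ. More is known if infeasible iterates are allowed. Anitescu [1, 2] needs only MFCQ and quadratic growth. Stabilised SQP converges superlinearly without a constraint qualification near a Karush–Kuhn–Tucker (KKT) pair satisfying the second-order sufficient condition [7, 23]; see also [11, 22].

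For feasible methods MFCQ is a real obstacle, because it provides the direction along which a Newton step is bent into the feasible set. To our knowledge, no superlinear rate has been proved for a feasible method on general nonlinear constraints when it fails. Moreover, feasible SQP methods usually evaluate the constraints at infeasible trial points. Safe methods, which never do so, have been studied with zeroth-order and first-order information [8, 21], but not with a view to superlinear rates.

In this paper we determine when a safe method can converge superlinearly, and how fast it can be when MFCQ fails. Let $\omega$ be a known modulus of continuity for the Hessians, and let $e_k=\|x^k-x^*\|$. The upper bounds below hold for our algorithm when its iterates are bounded and accumulate at a point $x^*$ satisfying the Fritz John second-order sufficient condition (Theorem 4.1). The lower bounds hold for every deterministic safe method, on every problem for which $\omega/2$ is also a modulus (Theorem 5.1). In them, $\mu_k=\min_{l\le k}e_l$, $\mu_1>0$, and $\beta>0$ is a constant.

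| Constraints at $x^*$ | Our algorithm | Every safe method |
|---|---|---|
| MFCQ holds | $e_{k+1}=O(e_k\,\omega(e_k))$ | |
| MFCQ fails, second-order MFCQ holds | $e_{k+1}=O(e_k\sqrt{\omega(e_k)})$ | $\mu_{k+1}\ge\beta\mu_k\sqrt{\omega(\mu_k)}$ |
| second-order MFCQ fails | | $\mu_{k+1}\ge\beta\mu_k$ |

The main results are the last two rows. The second-order MFCQ, which is due to Ben-Tal [4], asks for a parabola through $x^*$ along which all active constraints decrease at least quadratically. It holds, for example, at the point of contact of two circular obstacles.

Our regularity assumptions at $x^*$ are strictly weaker than those of [10], and no Dennis–Moré condition is needed. In exchange, the algorithm uses the Hessian of each function and the modulus $\omega$, and it may increase the objective.

Several ingredients are known. The safeguard direction is that of [19], and threshold identification of active constraints follows [6]. Rank estimation by singular values was used for degenerate programs in [11], and our Newton system is a form of deflation [14]. Feasibility is certified by Taylor upper bounds, as in [8, 16]. Dense sets of search directions are familiar from direct search [3], and the lower bounds use the resisting oracle idea of [17]. The step that matters most here aims at a point displaced from the predicted solution by about $e_k\sqrt{\omega(e_k)}$. When MFCQ fails, this is the smallest distance at which feasibility can be certified.

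Section 2 states the algorithm. Sections 3 and 4 establish its global convergence and its rate. Section 5 contains the lower bounds, and Section 6 some closing comments.

## 2. Description of algorithm

Let $X$ be the feasible set of (P), and put

$$
I_0=I\cup\{0\},\qquad I(x)=\{j\in I: f_j(x)=0\},\qquad g(x)=\max_{j\in I}f_j(x).
$$

A point is *strictly feasible* if $g(x)<0$. Let $\Sigma$ be the unit simplex in $\mathbb R^{I_0}$. For $x\in X$, the set of Fritz John multipliers is

$$
U(x)=\Big\{u\in\Sigma:\ \sum_{j\in I_0}u_j\nabla f_j(x)=0,\quad u_j=0\ \text{ for } j\in I\setminus I(x)\Big\},
$$

and $x$ is a *Fritz John point* if $U(x)\neq\emptyset$. MFCQ holds at $x$ if some $w$ satisfies $\nabla f_j(x)^Tw<0$ for all $j\in I(x)$. A Fritz John point at which MFCQ holds is a KKT point.

We fix a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. Concavity gives

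$$
\omega(ar)\le\max\{1,a\}\,\omega(r)\quad(a,r\ge0). \tag{2.1}
$$

In particular, $r=O(\omega(r))$ as $r\to0$, and $\omega(r')/\omega(r)\to1$ whenever $r'/r\to1$.

**Assumption $A_1$.** For all $j\in I_0$, $x\in X$ and $\|h\|\le1$,
$$\|\nabla^2f_j(x+h)-\nabla^2f_j(x)\|\le\omega(\|h\|).$$

If $X$ is compact, such an $\omega$ always exists. For Lipschitz Hessians one takes $\omega(r)=Mr$. Define the quadratic models

$$
q_j(x;h)=f_j(x)+\nabla f_j(x)^Th+\tfrac12h^T\nabla^2f_j(x)h .
$$

Under $A_1$, for $x\in X$ and $\|h\|\le1$,

$$
|f_j(x+h)-q_j(x;h)|\le\tfrac12\|h\|^2\omega(\|h\|), \tag{2.2}
$$

$$
\|\nabla f_j(x+h)-\nabla f_j(x)-\nabla^2f_j(x)h\|\le\|h\|\,\omega(\|h\|). \tag{2.3}
$$

The algorithm takes steps of two kinds. A *slow step* from $x\in X$ uses the solution $(z,d)$ of

$$
\text{(QP)}\qquad\min\ z+\tfrac12\|d\|^2\quad\text{subject to}\quad\nabla f_0(x)^Td\le z,\quad f_j(x)+\nabla f_j(x)^Td\le z\ \ (j\in I). \tag{2.4}
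$$

We denote its optimal value by $-\theta(x)$ and set

$$
\lambda=\frac1{1+\|d\|+\omega(1)+\max_{j\in I_0}\|\nabla^2f_j(x)\|}. \tag{2.5}
$$

A *fast step* is proposed by the following procedure, whose inputs are $x\in X$, a threshold $\tau>0$ and a vector $v\in\mathbb R^n$. It uses only the models $q_j(x;\cdot)$.

**Procedure $N(x,\tau,v)$**

*Step N1 (active set and ranks).* Put $A=\{j\in I:f_j(x)\ge-\tau\}$. Let $G_0$ have the columns $\nabla f_j(x)$, $j\in A\cup\{0\}$, and let $G_1$ have the columns $\nabla f_j(x)$, $j\in A$. Let $G_i'[s]$ be obtained from $G_i$ by replacing each column $\nabla f_j(x)$ with $\nabla^2f_j(x)s$. Let $P_i$ and $Q_i$ be the orthogonal projectors onto the spans of the eigenvectors of $G_iG_i^T$ and $G_i^TG_i$, respectively, with eigenvalues at most $\tau^2$. If $A=\emptyset$, the terms involving $G_1$ are omitted.

*Step N2 (predict the solution).* Let $s$ be the least-norm minimiser of the Euclidean norm of the affine map

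$$
R(s)=\Big(\big(f_j(x)+\nabla f_j(x)^Ts\big)_{j\in A},\ \ P_0(G_0+G_0'[s])Q_0,\ \ P_1(G_1+G_1'[s])Q_1\Big). \tag{2.6}
$$

Put $t=\|s\|\sqrt{\omega(\|s\|)}$.

*Step N3 (enter the feasible set).* First with $p=s$, and then with $p=s+tv$, solve

$$
\min\ \|c\|^2\quad\text{subject to}\quad q_j(x;p)+\nabla_hq_j(x;p)^Tc\le-t^2\quad(j\in A). \tag{2.7}
$$

Return $h=p+c$ from the first attempt in which (2.7) is consistent and

$$
\|c\|\le t,\qquad\|h\|\le1,\qquad q_j(x;h)+\tfrac12\|h\|^2\omega(\|h\|)<0\quad(j\in I). \tag{2.8}
$$

If neither attempt qualifies, report failure.

A suitable threshold and a suitable vector $v$ are not known in advance. The algorithm therefore runs through a list of candidates, and keeps a candidate for as long as it works.

**ALGORITHM**

**Parameters.** A sequence $v_1,v_2,\dots$ that is dense in $\mathbb R^n$, and a list $\nu(1),\nu(2),\dots$ of positive integers in which each positive integer occurs infinitely often, such as $1,1,2,1,2,3,\dots$.

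**Data.** A point $x^1\in X$. Set $\delta_l=2^{-l}$ for all $l\ge1$, and set $k=i=1$, $\nu=\nu(1)$, $\tau=2^{-\nu}$.

**Step 1.** Evaluate the functions, gradients and Hessians at $x^k$. Solve (2.4) at $x^k$, obtaining $d^k$, $\theta_k=\theta(x^k)$ and the number $\lambda_k$ in (2.5). If $\theta_k=0$, stop.

**Step 2.** Call $N(x^k,\tau,v_\nu)$. If it returns $h$ with $\theta_k^2\le\|h\|\le\delta_\nu$, go to Step 3. Otherwise go to Step 4.

**Step 3 (fast step).** Set $h^k=h$ and

$$
\delta_\nu:=\|h^k\|\min\Big\{\tfrac12,\ (\|v_\nu\|+3)\sqrt{\omega(\|h^k\|)}\Big\},\qquad\tau:=\|h^k\|^{1/2}. \tag{2.9}
$$

Go to Step 5.

**Step 4 (slow step).** Set $h^k=\lambda_kd^k$, then $i:=i+1$, $\nu:=\nu(i)$ and $\tau:=2^{-\nu}$.

**Step 5.** Set $x^{k+1}=x^k+h^k$ and $k:=k+1$. Return to Step 1.

An iteration requires one evaluation, at most three convex quadratic programs, two singular value decompositions and one linear least squares problem. Only the tolerances $\delta_l$ that have been changed need to be stored. They stay positive, since a fast step has $\|h^k\|\ge\theta_k^2>0$.

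**Lemma 2.1.** *Problem (2.4) has a unique solution, and $\theta$ is locally Lipschitz. For $x\in X$ we have $\|d\|^2\le2\theta(x)$, and $\theta(x)=0$ if and only if $x$ is a Fritz John point.*

**Proof.** Eliminating $z$ leaves a strongly convex problem in $d$. By duality,

$$
\theta(x)=\min_{u\in\Sigma}\Big\{\tfrac12\Big\|\sum_{j\in I_0}u_j\nabla f_j(x)\Big\|^2-\sum_{j\in I}u_jf_j(x)\Big\},
$$

and $d=-\sum_{j\in I_0}u_j\nabla f_j(x)$ for a minimising $u$. The expression in braces is locally Lipschitz in $x$, uniformly in $u$, and both of its terms are nonnegative on $X$. All the assertions follow. ∎

**Lemma 2.2.** *Under $A_1$, every iterate after the first is strictly feasible. At a slow step,*

$$
f_0(x^{k+1})\le f_0(x^k)-\lambda_k\theta_k. \tag{2.10}
$$

**Proof.** Let $x=x^k\in X$ and $\theta(x)>0$. A fast step is strictly feasible by (2.2) and (2.8). For a slow step, $\lambda\le1$ and $\lambda\|d\|\le1$. By (2.2) and (2.5),

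$$
f_j(x+\lambda d)\le f_j(x)+\lambda\nabla f_j(x)^Td+\tfrac12\lambda\|d\|^2\qquad(j\in I_0).
$$

For $j\in I$ the right side is at most $(1-\lambda)f_j(x)+\lambda(z+\frac12\|d\|^2)\le-\lambda\theta(x)<0$. For $j=0$ it is at most $f_0(x)-\lambda\theta(x)$. ∎

Since the functions are evaluated only at the iterates, the algorithm is safe.

## 3. Global convergence

No constraint qualification is imposed in this section.

**Assumption $A_2$.** The iterates form a bounded sequence.

By Lemma 2.2, this holds whenever $X$ is bounded and $A_1$ holds.

**Lemma 3.1.** *The lengths of all the fast steps sum to at most 2.*

**Proof.** The first fast step taken with index $\nu$ has length at most $2^{-\nu}$. By (2.9), each later fast step with that index is at most half as long as the previous one. So these steps have total length at most $2^{1-\nu}$. Now sum over $\nu$. ∎

**Theorem 3.1.** *Let $A_1$ and $A_2$ hold. Either the algorithm stops at a Fritz John point, or $f_0(x^k)$ converges, $\theta_k\to0$ and $h^k\to0$. In the second case every accumulation point is a Fritz John point, and it is a KKT point if MFCQ holds there.*

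**Proof.** The finite case is covered by Lemma 2.1, so let the sequence be infinite. Let $\ell$ be a Lipschitz constant for $f_0$ on a ball containing the iterates. Let $S_k$ be the total length of the fast steps taken from iteration $k$ onwards. Then $S_k\to0$ by Lemma 3.1.

The sequence $f_0(x^k)+\ell S_k$ is bounded below and does not increase at a fast step. By (2.10), it decreases by at least $\lambda_k\theta_k$ at a slow step. Hence $f_0(x^k)$ converges, and the sum of $\lambda_k\theta_k$ over the slow steps is finite.

By $A_2$ and Lemma 2.1, $\lambda_k$ is bounded away from zero. Thus $\theta_k\to0$ along the slow steps, where also $\|h^k\|^2\le2\theta_k$. Along the fast steps, $\theta_k^2\le\|h^k\|\to0$. The statement about accumulation points follows from Lemma 2.1. ∎

## 4. Rate of convergence

Fix $x^*\in X$ and write $I^*=I(x^*)$. A star on a function or matrix denotes its value at $x^*$. Put $W(u)=\sum_{j\in I_0}u_j\nabla^2f_j^*$. We use two conditions at $x^*$.

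**Assumption $A_3$ (Fritz John second-order sufficiency).** The set $U(x^*)$ is nonempty. For every $d\ne0$ with $(\nabla f_j^*)^Td\le0$ for all $j\in I^*\cup\{0\}$, there is $u\in U(x^*)$ with $d^TW(u)d>0$.

**Assumption $A_4$ (second-order MFCQ).** There are $\bar d,\bar w\in\mathbb R^n$ such that, for each $j\in I^*$, either

$$
(\nabla f_j^*)^T\bar d<0,\qquad\text{or}\qquad(\nabla f_j^*)^T\bar d=0\ \text{ and }\ (\nabla f_j^*)^T\bar w+\tfrac12\bar d^{\,T}\nabla^2f_j^*\,\bar d<0 .
$$

**Remark 1.** MFCQ is the case $\bar d=0$ of $A_4$. The multiplier in $A_3$ may depend on $d$ and may have $u_0=0$. At a KKT point satisfying MFCQ, $A_3$ is equivalent to quadratic growth [1, 5]. In particular, the regularity assumptions of [10] imply $A_3$ and $A_4$.

The following problems in $x=(a,b)$ satisfy $A_3$ and $A_4$ at the origin, but not MFCQ.

- Minimise $a^2+b$ subject to $1-a^2-(b-1)^2\le0$ and $1-a^2-(b+1)^2\le0$. The feasible set is the exterior of two touching discs. Take $u=(\frac23,0,\frac13)$, $\bar d=(1,0)$ and $\bar w=0$.
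- Minimise $a+2b$ subject to $a^2-b^2\le0$ and $-b\le0$. Take $u=(0,1,0)$, $\bar d=(0,1)$ and $\bar w=0$. Here there is no KKT multiplier.

Below, $e=\|x-x^*\|$ and $e_k=\|x^k-x^*\|$.

**Lemma 4.1.** *Under $A_3$ there are $\gamma>0$ and a neighbourhood of $x^*$ in which*

(i) *$f_0(x)\ge f_0^*+\gamma e^2$ for all feasible $x$;*

(ii) *no strictly feasible $x\neq x^*$ is a Fritz John point.*

**Proof.** Part (i) is standard [5]. If it failed, there would be feasible points $x_l\to x^*$ with $r_l=\|x_l-x^*\|>0$, $f_0(x_l)-f_0^*\le o(r_l^2)$ and $(x_l-x^*)/r_l\to d$. Then $d$ is one of the directions in $A_3$. With the corresponding $u$,

$$
o(r_l^2)\ge\sum_{j\in I_0}u_j\big(f_j(x_l)-f_j^*\big)=\tfrac12r_l^2\big(d^TW(u)d+o(1)\big),
$$

which is a contradiction.

If (ii) failed, there would be feasible $x_l\to x^*$ with $r_l>0$ and $\nabla f_0(x_l)=0$. Then $\nabla f_0^*=0$ and $\nabla^2f_0^*\,(x_l-x^*)=o(r_l)$. Hence $f_0(x_l)-f_0^*=o(r_l^2)$, contrary to (i). ∎

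**Lemma 4.2.** *Let $A_1$ and $A_3$ hold. There are $C_1\ge1$ and $\bar\tau>0$ such that, whenever $x\in X$ and*

$$
C_1e\le\tau\le\bar\tau, \tag{4.1}
$$

*we have $A=I^*$, the projectors $P_i,Q_i$ do not depend on $\tau$, and*

$$
s=x^*-x+O(e\,\omega(e)).
$$

**Proof.** Let $G_0^*$ and $G_1^*$ be formed at $x^*$ with the index set $I^*$. Choose $C_1\ge1$ to be a Lipschitz constant near $x^*$ for the constraint functions and for the corresponding matrices of gradients. If $\bar\tau$ is small, (4.1) gives $A=I^*$ and $\|G_i-G_i^*\|\le C_1e$.

Take $\bar\tau$ also less than half of every positive singular value of $G_0^*$ and $G_1^*$. By Weyl's inequality, exactly $\operatorname{rank}G_i^*$ singular values of $G_i$ exceed $\tau$, and the others are at most $C_1e$. So $P_i$ and $Q_i$ do not depend on $\tau$. As $x\to x^*$, they converge to the orthogonal projectors $P_i^*$ onto $\ker(G_i^*)^T$ and $Q_i^*$ onto $\ker G_i^*$.

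Moreover, $\|P_iG_i\|\le C_1e$ and $\|G_iQ_i\|\le C_1e$. Hence $P_iG_i^*$ and $G_i^*Q_i$ are $O(e)$. With ${}^+$ denoting the pseudoinverse,

$$
P_iG_i^*Q_i=(P_iG_i^*)(G_i^*)^+(G_i^*Q_i)=O(e^2).
$$

Put $s^*=x^*-x$. By (2.3), $G_i+G_i'[s^*]=G_i^*+O(e\,\omega(e))$. Also $f_j(x)+\nabla f_j(x)^Ts^*=O(e^2)$ for $j\in I^*$. Therefore

$$
R(s^*)=O(e\,\omega(e)). \tag{4.2}
$$

As $x\to x^*$, the linear part $J$ of $R$ converges to the map

$$
J^*d=\Big(\big((\nabla f_j^*)^Td\big)_{j\in I^*},\ \ P_0^*(G_0^*)'[d]Q_0^*,\ \ P_1^*(G_1^*)'[d]Q_1^*\Big).
$$

We claim that $J^*$ is injective. Suppose that $J^*d=0$ and $d\ne0$. After a change of sign, $(\nabla f_0^*)^Td\le0$. So $A_3$ provides $u\in U(x^*)$ with $d^TW(u)d>0$. There are two cases.

- If $(\nabla f_0^*)^Td=0$, put $i=0$ and $\bar u=(u_j)_{j\in I^*\cup\{0\}}$.
- If $(\nabla f_0^*)^Td<0$, multiplying $\sum_j u_j\nabla f_j^*=0$ by $d$ shows that $u_0=0$. Put $i=1$ and $\bar u=(u_j)_{j\in I^*}$.

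In both cases $P_i^*d=d$ and $Q_i^*\bar u=\bar u$. Thus

$$
0=d^TP_i^*(G_i^*)'[d]Q_i^*\bar u=d^TW(u)d,
$$

a contradiction. After reducing $\bar\tau$, the map $J$ is therefore injective with a uniformly bounded pseudoinverse. Since $s-s^*=-J^+R(s^*)$, the result follows from (4.2). ∎

The next lemma shows that a displacement of order $t$ makes enough room to certify feasibility.

**Lemma 4.3.** *Let $A_1$, $A_3$ and $A_4$ hold. There is a nonempty open set $V\subset\mathbb R^n$ with the following property. Fix $v\in V$, and let $x\in X\setminus\{x^*\}$ and $\tau$ satisfy (4.1). If $e$ is small enough, then $N(x,\tau,v)$ returns a step $h$, and*

$$
\|x+h-x^*\|\le(\|v\|+2)\,\|h\|\sqrt{\omega(\|h\|)},\qquad\|h\|/e\to1\ \text{ as } e\to0. \tag{4.3}
$$

*If MFCQ holds at $x^*$, the same is true for every fixed $v\in\mathbb R^n$, and $\|x+h-x^*\|=O(e\,\omega(e))$.*

**Proof.** All limits are taken as $e\to0$. By Lemma 4.2 they are uniform in $\tau$. Put $s^*=x^*-x$. Lemma 4.2 and (2.1) give

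$$
t=(1+o(1))\,e\sqrt{\omega(e)},\qquad t=o(e),\qquad s-s^*=O(e\,\omega(e))=o(t).
$$

Consequently, every vector $h=s^*+O(t)$ satisfies

$$
\|h\|=(1+o(1))e,\qquad\|h\|^2\omega(\|h\|)=(1+o(1))t^2. \tag{4.4}
$$

Replace $(\bar d,\bar w)$ by $(K\bar d,K^2\bar w)$ with $K$ large. We may then assume that $(\nabla f_j^*)^T\bar w+\frac12\bar d^{\,T}\nabla^2f_j^*\bar d\le-4$ for all $j\in I^*$ with $(\nabla f_j^*)^T\bar d=0$. For small $t$, Taylor's formula gives

$$
f_j(x^*+t\bar d+t^2\bar w)\le-3t^2\qquad(j\in I^*). \tag{4.5}
$$

Put $\hat h=s^*+t\bar d+t^2\bar w$. By (2.2), (4.4) and (4.5),

$$
q_j(x;\hat h)\le-2t^2\qquad(j\in I^*). \tag{4.6}
$$

Let $L\ge1$ bound all $\|\nabla^2f_j\|$ near $x^*$. Put $\varepsilon=(2L)^{-1/2}$ and $V=\{v:\|v-\bar d\|<\varepsilon/2\}$. For $v\in V$ and $p=s+tv$, the vector

$$
\hat c=\hat h-p=(s^*-s)+t(\bar d-v)+t^2\bar w \tag{4.7}
$$

has norm at most $\varepsilon t$ when $e$ is small. Since $q_j$ is quadratic, (4.6) gives

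$$
q_j(x;p)+\nabla_hq_j(x;p)^T\hat c\le q_j(x;\hat h)+\tfrac12L\|\hat c\|^2\le-2t^2+\tfrac14t^2\le-t^2\qquad(j\in I^*).
$$

So (2.7) is consistent, and its solution satisfies $\|c\|\le\|\hat c\|\le\varepsilon t\le t$. For $h=p+c$ and $j\in I^*$, we obtain from (2.7) and (4.4) that

$$
q_j(x;h)+\tfrac12\|h\|^2\omega(\|h\|)\le-t^2+\tfrac14t^2+\big(\tfrac12+o(1)\big)t^2<0 .
$$

For $j\in I\setminus I^*$ the left side tends to $f_j^*<0$. Hence the second attempt in Step N3 qualifies, and the procedure returns a step.

Whichever attempt supplies that step, $\|h-s\|\le(\|v\|+1)t$. Therefore $\|h-s^*\|\le(\|v\|+1+o(1))t$, and (4.3) follows from (4.4).

Under MFCQ we may take $\bar d=0$. The argument above, applied to the vector $0\in V$, shows that the *first* attempt qualifies, whatever $v$ is supplied. By (4.7), $\|c\|\le\|\hat c\|=O(e\,\omega(e))$. Thus $h-s^*=(s-s^*)+c=O(e\,\omega(e))$. ∎

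Since $\{v_\nu\}$ is dense, $V$ contains infinitely many of its terms. Fix an index $\bar\nu$ with

$$
v_{\bar\nu}\in V,\qquad2^{-\bar\nu}\le\bar\tau .
$$

Given $\rho>0$, call iteration $k$ *regular* if it reaches Step 2 with $\nu=\bar\nu$, with $0<e_k\le\rho$, and with a threshold satisfying (4.1).

**Lemma 4.4.** *Let $A_1$, $A_3$ and $A_4$ hold. For sufficiently small $\rho$:*

(i) *at a regular iteration, the procedure returns $h$ with $\theta_k^2\le\|h\|\le2e_k$;*

(ii) *if a regular iteration $k$ is fast, then $e_{k+1}\le e_k/2$, and either $x^{k+1}=x^*$ or iteration $k+1$ is regular and fast.*

**Proof.** Put $a=\|v_{\bar\nu}\|+2$. By Lemma 2.1, $\theta_k=O(e_k)$. By Lemma 4.3, we can choose $\rho$ so small that every regular iteration returns a step $h$ with

$$
\theta_k^2\le\|h\|\le(1+1/a)e_k,\qquad\|x^k+h-x^*\|\le a\|h\|\sqrt{\omega(\|h\|)}\le e_k/2,
$$

$$
(a+1)\sqrt{\omega(\|h\|)}\le\tfrac12,\qquad C_1e_k\le\|h\|^{1/2}\le\bar\tau .
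$$

We also take the ball of radius $\rho$ about $x^*$ to lie in the neighbourhood of Lemma 4.1. This proves (i).

Suppose that the step is accepted. Then $e_{k+1}\le e_k/2$, and (2.9) sets

$$
\delta_{\bar\nu}=(a+1)\|h^k\|\sqrt{\omega(\|h^k\|)},\qquad\tau=\|h^k\|^{1/2}.
$$

If $x^{k+1}\neq x^*$, then Lemmas 2.2 and 4.1(ii) show that the algorithm does not stop there. So iteration $k+1$ is regular. Its proposed step has length at least $\theta_{k+1}^2$ and at most

$$
(1+1/a)e_{k+1}\le(a+1)\|h^k\|\sqrt{\omega(\|h^k\|)}=\delta_{\bar\nu},
$$

and is therefore accepted. ∎

**Theorem 4.1.** *Let $A_1$ and $A_2$ hold. Suppose that the algorithm generates an infinite sequence with an accumulation point $x^*$ satisfying $A_3$ and $A_4$. Then $x^k\to x^*$, all but finitely many steps are fast, and*

$$
\|x^{k+1}-x^*\|=O\Big(\|x^k-x^*\|\sqrt{\omega(\|x^k-x^*\|)}\Big)=o(\|x^k-x^*\|). \tag{4.8}
$$

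*If MFCQ holds at $x^*$, then*

$$
\|x^{k+1}-x^*\|=O\big(\|x^k-x^*\|\,\omega(\|x^k-x^*\|)\big). \tag{4.9}
$$

*For $\omega(r)=Mr$, the Q-order is thus at least $3/2$, and at least $2$ under MFCQ.*

**Proof.** The proof has three parts.

**a. The whole sequence converges.** By Theorem 3.1, $f_0(x^k)\to f_0^*$ and $h^k\to0$. Let Lemma 4.1(i) hold for $e\le r$. For all large $k$ we have $\|h^k\|\le r/2$ and $f_0(x^{k+1})-f_0^*\le\gamma r^2/4$. For such $k$, the inequality $e_k\le r/2$ implies $e_{k+1}\le r$, and then $e_{k+1}\le r/2$ by Lemma 4.1(i).

Since $x^*$ is an accumulation point, $e_k\le r/2$ for all large $k$. Hence $\gamma e_k^2\le f_0(x^k)-f_0^*\to0$. Also $e_k>0$ for all $k$, because the algorithm would stop at $x^*$.

**b. There are only finitely many slow steps.** Suppose the contrary. Then Step 4 selects $\bar\nu$ infinitely often. From some point on, the iteration following each such selection is regular, since its threshold is $2^{-\bar\nu}$ and $e_k\to0$.

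If none of these regular iterations were fast, $\delta_{\bar\nu}$ would eventually keep a fixed positive value. By Lemma 4.4(i), the test in Step 2 would then be passed as soon as $2e_k\le\delta_{\bar\nu}$. So one of them is fast. By Lemma 4.4(ii), all later iterations are fast, a contradiction.

**c. The rate.** For large $k$ all steps are fast and use one index $\nu$, which need not be $\bar\nu$. By (2.9),

$$
e_{k+1}\le\sum_{l>k}\|h^l\|\le2\|h^{k+1}\|\le2(\|v_\nu\|+3)\|h^k\|\sqrt{\omega(\|h^k\|)}=o(\|h^k\|).
$$

Hence $e_k/\|h^k\|\to1$, and (4.8) follows from (2.1).

The threshold at iteration $k+1$ is $\|h^k\|^{1/2}$, so it satisfies (4.1) for large $k$. Under MFCQ, the last assertion of Lemma 4.3 applies with $v=v_\nu$ and gives (4.9). ∎

**Remark 2.** For $\omega(r)=Mr$, Theorem 4.1 gives $f_0(x^{k+2})-f_0^*=O(e_k^{9/4})$. By Lemma 4.1(i), it follows that $f_0(x^{k+2})<f_0(x^k)$ for all large $k$. So the objective eventually decreases over every two iterations.

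**Remark 3.** Suppose that $A_1$ holds only with $M\omega$ for an unknown $M\ge1$, as with an unknown Lipschitz constant. Check (2.2) after every evaluation. If it fails, discard the new point, double $\omega$, and restart from the current iterate. At most $\lceil\log_2M\rceil$ points are discarded, and only these can be infeasible.

Theorems 3.1 and 4.1 hold for the last run. Indeed, (2.2) holds for every step taken, and elsewhere (2.2) and (2.3) hold up to the factor $M$. That factor changes only the $O$-constants and the choice of $K$ needed for (4.6).

## 5. Optimality of the rate and of the constraint qualification

Fix $n$, $m$ and $\omega$. A *method* is a deterministic rule that chooses $x^{k+1}$, or stops, using the points $x^1,\dots,x^k$ and the values, gradients and Hessians of $f_0,\dots,f_m$ there. No limit is placed on its memory or arithmetic. It is *safe* if all its points are feasible for every problem satisfying $A_1$ and every feasible $x^1$. The algorithm of Section 2 is a safe method.

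We shall perturb the problem, so we need some slack in $A_1$.

**Assumption $A_1'$.** Assumption $A_1$ holds with $\omega/2$ in place of $\omega$.

Fix $x^*\in X$, and put $\mu_k=\min_{l\le k}\|x^l-x^*\|$.

**Lemma 5.1.** *There is $\kappa>0$, depending only on $n$, with the following property. Let $A_1'$ hold, and let the points $x^k$ be generated by a safe method. If $\mu_k>0$ and $e_{k+1}\le\mu_k/2$, then*

$$
g(x^{k+1})\le-\kappa\mu_k^2\,\omega(\mu_k).
$$

**Proof.** Choose a smooth function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $\|y\|\le1/2$ and $0$ for $\|y\|\ge1$. There is $K>0$ with

$$
\|\nabla^2\chi(y)-\nabla^2\chi(y')\|\le K\min\{1,\|y-y'\|\}\quad\text{for all } y,y'.
$$

Put $\kappa=1/(2K)$, $\mu=\mu_k$ and

$$
\psi(x)=\kappa\mu^2\omega(\mu)\,\chi\big((x-x^*)/\mu\big).
$$

By (2.1),

$$
\|\nabla^2\psi(x+h)-\nabla^2\psi(x)\|\le\tfrac12\omega(\mu)\min\{1,\|h\|/\mu\}\le\tfrac12\omega(\|h\|).
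$$

Replace each constraint function $f_j$ by $f_j+\psi$. Since $\psi\ge0$, the new feasible set is contained in $X$, and so the new problem satisfies $A_1$.

The function $\psi$ and its derivatives vanish at $x^1,\dots,x^k$. Thus $x^1$ is feasible for the new problem, and the method generates the same points $x^2,\dots,x^{k+1}$ on it. Safety gives $g(x^{k+1})+\psi(x^{k+1})\le0$. Finally, $\psi(x^{k+1})=\kappa\mu^2\omega(\mu)$ because $e_{k+1}\le\mu/2$. ∎

**Lemma 5.2.** *Let $A_1$ hold. There is $C>0$ such that, for all $x$ near $x^*$:*

(i) *$g(x)\ge-Ce^2$ if MFCQ fails at $x^*$;*

(ii) *$g(x)\ge-Ce^2\omega(e)$ if $A_4$ fails at $x^*$.*

**Proof.** (i) By Gordan's theorem, there are weights $u_j\ge0$, $j\in I^*$, with sum 1 and $\sum_{j\in I^*}u_j\nabla f_j^*=0$. Then $g(x)\ge\sum_{j\in I^*}u_jf_j(x)=O(e^2)$.

(ii) We may assume that $g(x)<0$. Put $h=x-x^*$. Then $(\nabla f_j^*)^Th\le O(e^2)$ for $j\in I^*$. Hoffman's theorem [9] bounds the distance from a point to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. It yields $h=d+w$, where $w=O(e^2)$ and $(\nabla f_j^*)^Td\le0$ for all $j\in I^*$.

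The pair $(d,w)$ does not satisfy $A_4$. So for some $j\in I^*$,

$$
(\nabla f_j^*)^Td=0,\qquad(\nabla f_j^*)^Tw+\tfrac12d^T\nabla^2f_j^*\,d\ge0 .
$$

For this $j$ we have $q_j(x^*;h)\ge-O(e^3)$. By (2.2) and (2.1), $g(x)\ge f_j(x)\ge-Ce^2\omega(e)$. ∎

**Theorem 5.1.** *Let $A_1'$ hold, let $x^*\in X$, and run any safe method from a feasible point $x^1\ne x^*$. There is $\beta>0$ such that, at every iteration:*

(i) *$\mu_{k+1}\ge\beta\mu_k\sqrt{\omega(\mu_k)}$ if MFCQ fails at $x^*$;*

(ii) *$\mu_{k+1}\ge\beta\mu_k$ if $A_4$ fails at $x^*$.*

*In either case the method never reaches $x^*$. For $\omega(r)=Mr$, part (i) gives $e_k\ge\exp(-C(3/2)^k)$ for some $C>0$.*

**Proof.** Let Lemma 5.2 hold for $e\le r_0$. Suppose inductively that $\mu_k>0$. Since $\mu_{k+1}=\min\{\mu_k,e_{k+1}\}$ and $\omega(\mu_k)\le\omega(\mu_1)$, it suffices to bound $e_{k+1}$ from below.

If $e_{k+1}>\min\{\mu_k/2,r_0\}$, then $e_{k+1}\ge\mu_k\min\{1/2,r_0/\mu_1\}$, which is enough for both parts. Otherwise Lemmas 5.1 and 5.2 both apply. In case (i) they give

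$$
Ce_{k+1}^2\ge\kappa\mu_k^2\,\omega(\mu_k).
$$

In case (ii) they give

$$
Ce_{k+1}^2\,\omega(\mu_k)\ge Ce_{k+1}^2\,\omega(e_{k+1})\ge\kappa\mu_k^2\,\omega(\mu_k).
$$

These are the required estimates. The last assertion follows by taking logarithms in (i) and iterating. ∎

In the setting of Theorem 4.1, $\mu_k=e_k$ for large $k$. So if $A_1'$ holds and MFCQ fails, the errors of our algorithm satisfy

$$
e_{k+1}\asymp e_k\sqrt{\omega(e_k)},
$$

and no safe method can improve this recurrence by more than a constant factor. We also obtain an exact description of the constraint qualification that is needed.

**Corollary 5.1.** *Let $A_1'$ hold, and let $x^*$ satisfy $A_3$. The following are equivalent.*

(a) *Some safe method, started at some feasible point other than $x^*$, reaches $x^*$ or converges to it Q-superlinearly.*

(b) *The second-order Mangasarian–Fromovitz condition $A_4$ holds at $x^*$.*

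**Proof.** Theorem 5.1(ii) shows that (a) implies (b).

Assume (b). The set of strictly feasible points is open, and by (4.5) its closure contains $x^*$. Run our algorithm with $\nu(1)=\bar\nu$ from a strictly feasible $x^1\neq x^*$ close to $x^*$. By Lemmas 4.1(ii) and 4.4(i), the first iteration is regular and fast. By Lemma 4.4(ii), either $x^*$ is reached, or all iterations are regular and fast and $e_k\to0$. In the latter case, (4.3) gives $e_{k+1}=o(e_k)$. ∎

Finally, we show that descent at every iteration cannot be added to Theorem 4.1.

**Proposition 5.1.** *Consider the problem in $x=(a,b)$ with*

$$
f_0=a^2+b,\qquad f_1=-a,\qquad f_2=-b,\qquad f_3=(b-a^4)(a-b),\qquad f_4=a^2+b^2-\tfrac14 .
$$

*It satisfies $A_1'$ with $\omega(r)=Mr$ for large $M$, and its minimiser $x^*=0$ satisfies $A_3$ and $A_4$. Start a safe method at $x^1=(a,a^4/2)$ with $a>0$ small. If $f_0(x^{k+1})\le f_0(x^k)$ for all $k$, then $\mu_{k+1}\ge\mu_k/2$ for all $k$.*

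**Proof.** The data are polynomial and $X$ is compact, which gives $A_1'$. The directions in $A_3$ have the form $(d_1,0)$, and the multiplier with $u_0=u_2=\frac12$ gives $d^TW(u)d=d_1^2$. Assumption $A_4$ holds with $\bar d=(1,2)$ and $\bar w=0$.

Write $X=X_1\cup X_2$, where $0\le b\le a^4$ on $X_1$ and $b\ge a\ge0$ on $X_2$. Then

$$
f_0(x)\le2\|x\|^2\quad\text{and}\quad g(x)\ge f_2(x)\ge-\|x\|^4\qquad\text{on }X_1,
$$

$$
\|x\|\le\sqrt2\,f_0(x)\quad\text{and}\quad g(x)\ge f_3(x)\ge-f_0(x)^2\qquad\text{on }X_2 .
$$

Suppose inductively that $x^1,\dots,x^k\in X_1$ and $\mu_k>0$. Descent gives $f_0(x^{k+1})\le2\mu_k^2$. Assume that $x^{k+1}\in X_2$ or $\|x^{k+1}\|\le\mu_k/2$. Since $\mu_k\le\mu_1$ is small, in either case

$$
\|x^{k+1}\|\le\mu_k/2,\qquad g(x^{k+1})\ge-4\mu_k^4>-\kappa M\mu_k^3 .
$$

This contradicts Lemma 5.1. Hence $x^{k+1}\in X_1$ and $\|x^{k+1}\|>\mu_k/2$. ∎

## 6. Concluding remarks

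Linear independence and the strong second-order condition are not needed for superlinear convergence of a feasible SQP method, and neither are MFCQ and the existence of KKT multipliers. At a point satisfying $A_3$, and with the slack $A_1'$, the second-order MFCQ is exactly the condition under which a safe method can converge superlinearly. For Lipschitz Hessians, the best order when MFCQ fails is $3/2$.

The results have three limitations.

1. As in [10], the rate theorem assumes that an accumulation point has the stated properties. Without MFCQ, the iterates may instead approach a Fritz John point that is not a minimiser.
2. The analysis is asymptotic, and many directions may be tried before a useful one is found. Under MFCQ every direction works, by Lemma 4.3. In general some search is to be expected. For the constraints $x\ge0$ and $x^TBx\le0$, condition $A_4$ at the origin says that the symmetric matrix $B$ is not copositive, and deciding this is NP-complete [15].
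3. The lower bounds concern safe methods. They do not apply to methods that evaluate the functions at infeasible trial points.
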